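# Bisect: A Constant-Factor Bicriteria Approximation for Privately Releasing Markov Context Traces in Batch

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A trace of user contexts can reveal a sensitive context even after that context has been removed. The neighboring entries point to it, and so does the removal itself. We study how much of a trace must be given up to prevent this, when the trace comes from a known Markov chain and the adversary knows both the chain and the system. A system is $\delta$-private if no output raises the probability of a sensitive context at any time by more than $\delta$.

We present Bisect, a polynomial-time privacy check that reads a complete trace and then releases or suppresses each entry. For $0<\epsilon\le1$, Bisect is $(\delta+\epsilon)$-private. In expectation it suppresses at most $O(\epsilon^{-4}\log^3(2/\epsilon))$ times as many entries as are altered by the best $\delta$-private sanitizer, even one that generalizes, adds noise or lies. This factor does not depend on the chain or on the length of the trace.

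We also bound the price of privacy relative to naïve masking. For fixed $\delta$ and stationary time-homogeneous chains with $n$ contexts, the worst-case ratio is $\Theta(n^2)$, regardless of the mixing time. If the chain is also reversible and sensitive contexts have frequency $p$, the ratio is at most $\tilde O(\log(n/p))$. No such bounds hold for filters that must release or suppress in real time.

## General Terms

Algorithms, Security, Theory

## 1. INTRODUCTION

Phones record where their users are and what they are doing, and many applications ask for these records. Consider a user who shares each day's trace with a fitness service but wants to keep her visits to a clinic to herself. Deleting the visits is not enough. The service may see her approach the clinic and leave it, and it may know that entries are deleted only when she is there.

Götz, Nath and Gehrke [5] formalized both attacks in their system MaskIt. They model the user as a Markov chain and limit how much any output can increase the adversary's belief in a sensitive context. Their two privacy checks provably meet this requirement, but neither comes with a guarantee relative to the best possible system. In their experiments, privacy costs little more than deleting only the sensitive entries, a baseline they call MaskSensitive. They leave sanitizers other than suppression for future work.

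This leaves the basic question open: *How much of a trace has to be sacrificed for privacy, and can an efficient system get by with that much?* The optimum is the value of a linear program with a variable for each pair of an input trace and an output trace. Solving this program directly takes exponential time and says little about which chains are expensive to protect.

In this paper, we answer the question for every Markov chain, up to an additive slack $\epsilon$ in privacy and a factor that depends only on $\epsilon$. The answer is given by a very weak adversary. This adversary looks at only *two* entries, ignores the system, and interpolates between them using the chain. Two times are in *conflict* if their entries let this adversary breach privacy. We show that every private sanitizer must alter, up to a constant factor, as many entries as it takes to cover all conflicts.

Covering the conflicts does not itself provide privacy, because the choice of cover leaks information. Our check, Bisect, removes this leak at a constant-factor cost. It releases one entry from the middle of the trace and recurses on both sides. Each entry is chosen among many candidates, so that the choice says almost nothing about any short stretch of the trace.

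In summary, we make the following contributions.

- We prove that the expected size of a minimum cover of the conflicts lower-bounds the cost of every private sanitizer, up to the slack and a constant factor (Section 3).
- We present Bisect, whose cost matches this bound in the same sense. Hence noise, generalization and fake contexts save at most a constant factor over suppression with slack (Section 4).
- For stationary time-homogeneous chains and fixed $\delta$, we determine the worst-case ratio to MaskSensitive. It is $\Theta(n^2)$ in general and nearly logarithmic in $n/p$ for reversible chains (Section 5.1).
- We give three-context chains on which Bisect suppresses $O(1)$ of the $T$ entries in expectation, while every private real-time filter suppresses $\Omega(T)$ (Section 5.2).

Bisect works in batch: it publishes a day's trace when the day is over. By the last result, a filter with our guarantee cannot work in real time. Our cost measure counts altered entries and gives no partial credit for a nearly correct one. The constants are not optimized, and we report no experiments.

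## 2. PROBLEM STATEMENT

### 2.1 Sanitizers and Filters

**User Model.** The trace $X=(X_1,\dots,X_T)$ is drawn from a known Markov chain on $n$ contexts. The transition matrices may depend on time, and we make no mixing assumption. As in [5], we add the constant *sentinels* $X_0=$ "start" and $X_{T+1}=$ "end". We consider only traces and outputs of positive probability.

**System Model.** A *sanitizer* is a randomized map from $X$ to a sequence $Y=(Y_1,\dots,Y_T)$ over any finite alphabet. This includes publishing an arbitrary message from which the application guesses the trace. A *filter* is a sanitizer with $Y_t\in\{X_t,\perp\}$ for all $t$. A filter is *real-time* if, for every $t$, the law of $Y_1,\dots,Y_t$ given $X$ depends only on $X_1,\dots,X_t$.

**Privacy.** The user lists *secrets* $(t,S)$, each consisting of a time $1\le t\le T$ and a set of contexts. The adversary knows the chain and the sanitizer.

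DEFINITION 1. *A sanitizer is $\delta$-private if, for every output $y$ and every secret $(t,S)$,*
$$\Pr[X_t\in S\mid Y=y]\le \Pr[X_t\in S]+\delta .$$

Listing $(t,\{s\})$ for all times $t$ and sensitive contexts $s$ gives the definition of [5]. Listing the complements as well gives a two-sided guarantee.

**Utility Goal.** The *cost* of a sanitizer is the expected number of times $t$ with $Y_t\ne X_t$. For a filter this is $T$ minus the utility used in [5]. We write $\mathsf{OPT}(\delta)$ for the infimum of the cost over all $\delta$-private sanitizers. Our main result is the following.

THEOREM 1. *For every Markov chain, every list of secrets, every $\delta\ge0$ and every $0<\epsilon\le1$, there is a $(\delta+\epsilon)$-private batch filter of cost*
$$O\big(\epsilon^{-4}\ln^3(2/\epsilon)\big)\cdot\mathsf{OPT}(\delta).$$
*The implied constant is absolute. For rational inputs, the filter runs in polynomial time using coins of rational bias.*

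The factor must grow as the slack shrinks.

EXAMPLE 1. Let $T=1$, and let the context be sensitive with probability $p<1-\epsilon$ and equal to $v$ otherwise. Always reporting $v$ is $0$-private and costs $p$. An $\epsilon$-private filter must always suppress the sensitive context, and its posterior given $\perp$ can be at most $p+\epsilon$. The filter therefore costs at least $p/(p+\epsilon)$. As $p\to0$, the ratio tends to $1/\epsilon$.

### 2.2 Preliminaries

**Bridges.** Given all contexts outside the open interval $(a,b)$, the law of the contexts inside depends only on $X_a$ and $X_b$. We call this law the *bridge*. A Markov chain read backwards is again a Markov chain, so our arguments have mirror images.

**Maximal inequalities.** Doob's inequality [3] states that a nonnegative martingale or reverse martingale with mean $\mu$ ever exceeds $z$ with probability at most $\mu/z$. The next lemma applies it twice, an idea that goes back to Rota [12]. Let $\ln_+z=\max(\ln z,0)$.

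LEMMA 1. *Let $Z\in[0,1]$ be any random variable, jointly distributed with $X$. For every time $a$ and every $\lambda>0$,*
$$\Pr\big[\exists\, b\ne a:\ E[Z\mid X_a,X_b]>3\lambda\big]\le\frac4\lambda\,E\big[Z\ln_+(Z/\lambda)\big].$$

PROOF. By symmetry, it suffices to prove half of the bound for $b>a$. Consider the reverse martingale $R_b=E[Z\mid X_a,X_b,\dots,X_{T+1}]$ and its maximum $R^*$. Since $Z\le z+Z\mathbf 1_{Z>z}$, Doob's inequality gives $\Pr[R^*>2z]\le E[Z\mathbf 1_{Z>z}]/z$. Integrating over $z\ge\lambda$ yields
$$E(R^*-2\lambda)_+\le 2E[Z\ln_+(Z/\lambda)].$$
By the Markov property,
$$E[Z\mid X_a,X_b]=E[R_b\mid X_a,\dots,X_b]\le2\lambda+E[(R^*-2\lambda)_+\mid X_a,\dots,X_b].$$
The last term is a nonnegative martingale in $b$. Apply Doob's inequality to it at level $\lambda$. □

## 3. TWO-POINT CONFLICTS

In this section we derive a lower bound for all sanitizers. Fix a threshold $\theta\ge0$.

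DEFINITION 2. *Times $0\le a<b\le T+1$ are in conflict on a trace $x$ if some secret $(t,S)$ with $a\le t\le b$ has*
$$\Pr[X_t\in S\mid X_a=x_a,X_b=x_b]>\Pr[X_t\in S]+\theta .$$
*A cover is a set $C\subseteq\{1,\dots,T\}$ that contains at least one time of each conflicting pair. We write $\mathsf{cover}(\theta)$ for the expected size of a minimum cover.*

The two sentinels never conflict with each other, so a cover always exists.

THEOREM 2. *For $\delta\ge0$ and $0<\epsilon\le1$,*
$$\mathsf{cover}(\delta+\epsilon)\le\frac{48}{\epsilon}\ln\frac6\epsilon\cdot\mathsf{OPT}(\delta).$$

PROOF. Consider a $\delta$-private sanitizer. Given $Y$, draw $X'$ from the posterior of the trace, independently of $X$. Let $Z_t$ be the indicator of $X_t\ne X'_t$. Since $(X',Y)$ has the same law as $(X,Y)$, we have $E Z_t\le2\Pr[Y_t\ne X_t]$. At the sentinels, $Z_t=0$.

Fix times $a<b$ and contexts $v,w$. Let $B$ be the event $(X_a,X_b)=(v,w)$, and let $B'$ be the same event for $X'$. For every secret $(t,S)$, privacy gives
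$$\Pr[X_t\in S,\ B']=E\big[\Pr[X_t\in S\mid Y]\,\Pr[B\mid Y]\big]\le(\Pr[X_t\in S]+\delta)\Pr[B].$$
If $B$ holds and $B'$ does not, then $Z_a+Z_b\ge1$. Therefore
$$\Pr[X_t\in S\mid X_a,X_b]\le\Pr[X_t\in S]+\delta+E[Z_a+Z_b\mid X_a,X_b].$$

Let $C$ consist of the times $a$ with $E[Z_a\mid X_a,X_b]>\epsilon/2$ for some $b\ne a$. By the last display, $C$ is a cover for the threshold $\delta+\epsilon$. Lemma 1 with $\lambda=\epsilon/6$ gives $\Pr[a\in C]\le(24/\epsilon)\ln(6/\epsilon)\,EZ_a$. Summing over $a$ completes the proof. □

## 4. BISECTION PRIVACY CHECK

We now construct a filter whose cost is at most a constant multiple of $\mathsf{cover}(\theta)$. Its parameters are $\theta\ge0$ and $0<\epsilon\le1$. We set $\eta=2^{-k}$, where $k$ is the least positive integer with $2^{-k}(4k+13)\le\epsilon$. Then
$$\eta\le\tfrac12,\qquad \eta\,(5\ln(4/\eta)+6)\le\epsilon,\qquad \eta=\Theta\big(\epsilon/\ln(2/\epsilon)\big).\tag{1}$$

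### 4.1 Cutting a Gap

A *gap* is an interval $(a,b)$ whose endpoints have been released and whose interior is undecided. Its length is $L=b-a$. For $L\ge2$, its *candidates* are the times at distance at least $L/3$ from both endpoints. Their number is $m=L-2\lceil L/3\rceil+1\ge L/4$. Releasing a candidate *cuts* the gap into two gaps of length at most $2L/3$.

A candidate that conflicts with an endpoint cannot be used. We also want to avoid a candidate that conflicts with many other times, since it would block later cuts. We detect such candidates as follows.

**Hubs.** The *base* of a distance $d\ge1$ is the largest power of two $\beta\le d$. A time $1\le u\le T$ has a *right alarm* at distance $d\le T+1-u$ if it conflicts with at least $\eta\beta/16$ of the times $u+\beta,\dots,u+d$. It is a *right hub* if it has some right alarm. For $b>u$, define
$$\varphi(u,b)=\Pr[\,u\text{ has a right alarm with base at least }b-u\mid X_u,X_b\,].$$
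The event in this definition depends only on $X_u$ and $X_b,\dots,X_{T+1}$. Conditioning on all of $X_0,\dots,X_b$ therefore gives the same value. Left alarms, left hubs and $\varphi(u,a)$ for $a<u$ are defined symmetrically.

DEFINITION 3. *A candidate $u$ of the gap $(a,b)$ is eligible if it conflicts with neither $a$ nor $b$, and both $\varphi(u,a)$ and $\varphi(u,b)$ are at most $1/2$.*

Eligibility depends on the trace only through $X_a$, $X_u$ and $X_b$. The filter calls Algorithm 1 on the gap $(0,T+1)$.

**Algorithm 1** Bisection privacy check.

```
procedure BISECT(a, b)
    if b = a + 1 then return
    m  ← number of candidates of (a, b)
    N  ← number of eligible candidates
    N⁺ ← max(N, (1 − η)m)
    F  ← E[1 − N/N⁺ | X_a, X_b]        (under the bridge)
    q  ← min(1, F/ε)
    with probability 1 − N/N⁺          (failure)
        suppress a+1, ..., b−1 and return
    with probability q                 (decoy)
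        suppress a+1, ..., b−1 and return
    choose an eligible candidate u uniformly at random
    release X_u
    BISECT(a, u); BISECT(u, b)
```

A gap can fail only if more than $\eta m$ of its candidates are ineligible. A few bad entries thus cannot cause the failure of a long gap. Decoys hide the failures, just as the probabilistic check of [5] hides sensitive entries among innocent ones.

### 4.2 Privacy

The *lineage* of a gap consists of its ancestors in the recursion, their cuts, and the contexts released at these cuts. On a trace $x$, a visited gap $G$ is cut at a given eligible candidate with probability $(1-q_G)/N_G^+(x)$. Both $q_G$ and the eligibility of the cut are determined by released contexts. On traces consistent with these contexts, the probability of a lineage is therefore a constant times
$$g(x)=\prod_{\text{ancestors }G}\frac1{N_G^+(x)} .$$
A gap may have many ancestors, but together they barely distort its bridge.

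LEMMA 2. *If $x$ and $x'$ differ only in the interior of the gap, then $g(x)\le e^{\epsilon}g(x')$.*

PROOF. Let the gap have length $L$. Its $i$-th ancestor has $m_i\ge(3/2)^iL/4$ candidates. Passing from $x$ to $x'$ changes the eligibility of fewer than $L$ of them. Since $N^+$ always lies in $[(1-\eta)m_i,m_i]$, its logarithm changes by at most
$$\min\Big\{\ln\frac1{1-\eta},\ \frac{L}{(1-\eta)m_i}\Big\}\le2\min\{\eta,\ 4(2/3)^i\}.$$
At most $2.5\ln(4/\eta)$ indices $i\ge1$ have $4(2/3)^i>\eta$. The remaining values of $4(2/3)^i$ sum to at most $3\eta$. The total change is at most $\eta(5\ln(4/\eta)+6)$, which is at most $\epsilon$ by (1). □

THEOREM 3. *Bisect is $(\theta+2\epsilon)$-private.*

PROOF. We let the adversary see the entire recursion tree, but not whether a suppressed gap was a failure or a decoy. The actual posterior is an average of the posteriors given this larger view.

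By eligibility, the endpoints of a visited gap are never in conflict. This settles all secrets at released times.

Now let $(t,S)$ be a secret inside a suppressed gap $(a,b)$. Condition further on all contexts outside $(a,b)$. The decisions in gaps other than $(a,b)$ and its ancestors do not depend on the interior of $(a,b)$. So the posterior of the interior is the bridge reweighted by $g\cdot\omega$, where
$$\omega(x)=q+(1-q)\big(1-N(x)/N^+(x)\big)$$
is the probability of suppressing the gap. We have $q>0$, since otherwise $F=0$ and the gap is never suppressed.

Under the bridge reweighted by $\omega$ alone, the secret has probability at most
$$\Pr[X_t\in S\mid X_a,X_b]+\frac{(1-q)F}{q}\le\Pr[X_t\in S]+\theta+\epsilon .$$
By Lemma 2, reweighting by $g$ increases the log-odds of any event by at most $\epsilon$. It hence increases the probability by at most $\epsilon/4$. Averaging over the outside contexts completes the proof. □

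### 4.3 Utility

The main step is to charge the failures to a cover without paying once for each level of the recursion.

LEMMA 3. *The expected total length of the failed gaps is $O(\eta^{-2})\cdot\mathsf{cover}(\theta)$.*

The proof is in Appendix A.

THEOREM 4. *The cost of Bisect is $O(\epsilon^{-3}\ln^2(2/\epsilon))\cdot\mathsf{cover}(\theta)$.*

PROOF. Condition on the lineage of a gap. By Lemma 2, the law of its interior has density at least $e^{-\epsilon}$ with respect to the bridge. So the gap fails with probability at least $e^{-\epsilon}F$, while it becomes a decoy with probability at most $F/\epsilon$.

Summing over lineages, the expected total length of the decoys is at most $e^\epsilon/\epsilon$ times that of the failed gaps. Now apply Lemma 3 and (1). □

### 4.4 Efficiency

The conflicts and the values of $\varphi$ and $F$ form tables indexed by two times and two contexts. A conflict is decided by products of transition matrices.

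For $\varphi(u,b)$, we use a dynamic program whose state consists of the time, the context, and the number of conflicts with $u$ since the start of the current base. For $F$, the state consists of the time, the context, and the number of eligible candidates so far. Each program has $O(nT^2)$ states and can be evaluated exactly on rationals of polynomial length.

Given the tables, filtering a trace takes $O(T\log T)$ lookups.

PROOF OF THEOREM 1. Run Bisect with threshold $\theta=\delta+\epsilon/3$ and parameter $\epsilon/3$. Theorem 3 gives privacy. Theorems 4 and 2 give the cost bound. □

## 5. COMPARATIVE ANALYSIS

In this section the chain is time-homogeneous and starts in a stationary distribution $\pi$. The sensitive contexts form a set $S^*$ with $\pi(S^*)=p>0$. The secrets are the pairs $(t,\{s\})$ with $s\in S^*$. We fix $0<\delta<1$, and implied constants may depend on $\delta$.

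### 5.1 The Price of Privacy

MaskSensitive costs $pT$ and need not be private. One might expect a private filter to suppress about a mixing time's worth of entries around each sensitive one. In fact, the overhead can be bounded without reference to the mixing time.

THEOREM 5. *On stationary time-homogeneous chains, Bisect with $\theta=\epsilon=\delta/3$ is $\delta$-private and has cost*

1. *$O(n^2)\cdot pT$ for every such chain;*
2. *$O(\ell\ln^2\ell)\cdot pT$ for every reversible one, where $\ell=2+\ln(n/p)$.*

By Theorems 3 and 4, it suffices to bound $\mathsf{cover}(\theta)$. We show that two endpoints can rarely pin down the time of a sensitive visit unless sensitive visits are likely to be dense near one of them. Appendices B and C give the proofs.

The first bound is tight, and the second is tight up to powers of $\ln\ell$.

THEOREM 6. *For infinitely many $n$ there are a stationary chain on $n$ contexts and a horizon $T$ with $\mathsf{OPT}(\delta)=\Omega(n^2)\cdot pT$. For infinitely many $n$ there are a reversible stationary chain with $p\ge1/n$ and a horizon $T$ with $\mathsf{OPT}(\delta)=\Omega(\ln n/\ln\ln n)\cdot pT$.*

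PROOF. By Theorem 2, it suffices to prove both bounds for $\mathsf{cover}(\theta)$ with $\theta=(1+\delta)/2$.

*Two cycles.* Take directed cycles $A$ and $B$ of lengths $k$ and $k+1$, and one sensitive context $s$. Thus $n=2k+2$. The chain follows its current cycle, with three exceptions. From one vertex of $A$ it moves to $s$ with probability $\kappa$. From $s$ it moves to a fixed vertex of $B$. From that vertex it returns to the exit vertex of $A$ with probability $\kappa$. Fix $T\ge n^2$, put $h=k(k+1)/2$, and let $\kappa\to0$, so that $p\to0$.

For $h<t\le T-h$, consider the event that the trace is in $A$ before $t$, at $s$ at time $t$, and in $B$ afterwards. These events are disjoint, and each has probability $(1-o(1))p$.

On such an event, let $t-h\le a<t<b\le t+h$. For paths with a single switch, $X_a$ determines the switching time modulo $k$, and $X_b$ determines it modulo $k+1$. Together they determine it within $(a,b)$. Every other path between these endpoints uses at least three moves of probability $\kappa$. Hence $\Pr[X_t=s\mid X_a,X_b]\to1$, and all these pairs conflict. Any cover has at least $h$ elements, so $\mathsf{cover}(\theta)=\Omega(h\,pT)$.

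*A tree.* Take simple random walk on the complete $k$-ary tree of depth $k$, with the root sensitive and $T\ge4k$. Then $k=\Theta(\ln n/\ln\ln n)$ and $p=k/(2n-2)\ge1/n$.

Call a time $k<t\le T-k$ a *crossing* if $X_t$ is the root and the walk descends for $k$ steps in both time directions, into different subtrees. By reversibility, this has probability
$$p\,\big(\tfrac{k}{k+1}\big)^{2(k-1)}\big(1-\tfrac1k\big)\ge \frac{p}{2e^2}.$$
At a crossing, any endpoints with $t-k\le a<t<b\le t+k$ are at tree distance $b-a$. They force $X_t$ to be the root, so they conflict when $k$ is large. A cover thus has at least $k$ elements in $[t-k,t+k]$. Crossings are at least $2k$ apart, so each time lies in at most two such windows. Hence $\mathsf{cover}(\theta)=\Omega(k\,pT)$. □

### 5.2 The Price of Real Time

Both checks of [5] are real-time filters. The next result shows that no filter of this kind can achieve the bounds of Theorems 1 and 5.

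THEOREM 7. *For all large $T$ there is a reversible stationary chain on three contexts on which Bisect is $\delta$-private at cost $O(1)$, while every $\delta$-private real-time filter has cost $\Omega(T)$.*

PROOF. Let $\gamma=(1-\delta)/4$ and $\kappa=\gamma/T$. From $v$ and from $w$, the chain moves to the sensitive context $s$ with probability $\kappa$ and otherwise stays. From $s$ it moves to $v$ or $w$ with equal probability. Then $p\le\kappa$ and $\pi(v)\ge1/4$. The first claim follows from Theorem 5.

Consider a $\delta$-private real-time filter of cost $c$. Let $B$ be the event that its output shows $v$ and later $w$. On $B$, let $\tau$ be the last time at which it shows $v$. The event $B$ requires three consecutive contexts $v,s,w$, so $\Pr[B]\le\alpha:=T\pi(v)\kappa/2$. Both $B$ and $\tau$ are determined by the output. Privacy therefore gives
$$\Pr[B,\ X_{\tau+1}=s]\le(\kappa+\delta)\alpha .\tag{2}$$

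For $2\le t\le(1-\gamma)T$, let $E_t$ be the event that the trace is $v$ before $t$, $s$ at $t$, and $w$ afterwards. These events are disjoint, and each has probability at least $(1-\gamma)\alpha/T$. On $E_t$, the event in (2) holds unless one of two things happens.

- Time $t-1$ is suppressed. The filter decides this before the move to $s$, so the total probability over all $t$ is at most $\kappa c$.
- All times after $t$ are suppressed. There are at least $\gamma T$ of them, so the total probability is at most $c/(\gamma T)$.

Comparing with (2), we obtain
$$\Big(\gamma+\frac1\gamma\Big)\frac cT\ge\alpha\Big((1-\gamma)\big(1-\gamma-\tfrac2T\big)-\kappa-\delta\Big)\ge\alpha\,(2\gamma-o(1)).$$
Since $\alpha\ge\gamma/8$, it follows that $c=\Omega(T)$. □

## 6. RELATED WORK

The model, the privacy definition and the use of decoy suppressions come from MaskIt [5]. Its probabilistic check is optimal among vectors of independent suppression probabilities, and its simulatable check is locally optimal. The simulatable check also computes beliefs from the two nearest released contexts. This is valid because that check ignores the current context, following simulatable auditing [8]. Data-dependent decisions invalidate such reasoning in general, as minimality attacks show [14]. Lemma 2 shows that our decisions leave it approximately valid.

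A second line of work protects specified *positions* of a correlated sequence by erasures. Ye, Cho and El Rouayheb [15] give a sequential mechanism with perfect privacy, and prove that it is optimal for a Markov chain whose first entry is the secret. Ye, Liu, Parag and El Rouayheb [16] relate this case to strong stationary times. Massny, Bitar, Ye and El Rouayheb [10] study local redaction with bounded leakage about one entry. We protect any list of secrets over all times, each separately and with additive slack, and we compare against sanitizers that need not erase.

Perturbation of correlated sequences has been studied under Pufferfish privacy [9, 13], Bayesian differential privacy [1] and sequence information privacy [6]. The Markov quilts of Song, Wang and Chaudhuri [13] also use two entries that shield a secret, in their case to calibrate noise. FakeMask [17] releases false contexts to improve utility, and Ghinita et al. [4] use delays against velocity attacks. Theorem 1 limits what false contexts can gain over batch suppression, and Theorem 7 shows how much delay can gain.

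Several of our tools are classical. The factor two for a posterior sample appears in the analysis of nearest neighbors [2]. Appendix A uses the covering argument behind the Hardy–Littlewood maximal inequality. Appendix B switches paths in the manner of Karlin and McGregor [7]. Norris, Peres and Zhai [11] bound the probability that a hitting time equals a given value, and they also find a gap between general and reversible chains. Our estimates are of a similar nature, but condition on both endpoints.

We know of no earlier efficient filter for this model with a constant-factor guarantee against all sanitizers on all Markov chains.

## 7. CONCLUSIONS

We showed that, up to a privacy slack and a factor depending only on that slack, the cost of sanitizing a Markov trace is the cost of covering its two-point conflicts. Bisect attains this cost in polynomial time by suppression alone, provided that it sees the trace before publishing. For stationary time-homogeneous chains, this gives bounds on the price of privacy that do not involve the mixing time.

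The best factor in Theorem 1 lies between the orders $\epsilon^{-1}$ and $\epsilon^{-4}\ln^3(2/\epsilon)$, and we have not determined it. It also remains open to characterize the cost of filtering under a prescribed delay.

## APPENDIX

## A. LENGTH OF THE FAILED GAPS

PROOF OF LEMMA 3. Let $C$ be a minimum cover of the trace. Let $H$ be the expected number of right hubs plus the expected number of left hubs. Call a time $u$ *flagged* if $\varphi(u,b)>1/2$ for some $b\ne u$.

CLAIM 1. *We have $H\le66\,\mathsf{cover}(\theta)/\eta$. The expected number of flagged times is at most $2H$.*

Let $u\notin C$ have a right alarm with base $\beta$. All times in conflict with $u$ lie in $C$. So $C$ occupies at least a fraction $\eta/32$ of the interval $[u,u+2\beta)$.

Select the leftmost such $u$ with its interval, then the first such $u$ beyond that interval, and so on. The selected intervals are disjoint and contain all right hubs outside $C$. Their total length is at most $32|C|/\eta$. Hence there are at most $33|C|/\eta$ right hubs, and likewise for left hubs.

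For $b>u$, we have $\varphi(u,b)\le\Pr[u\text{ is a right hub}\mid X_0,\dots,X_b]$. By Doob's inequality, this ever exceeds $1/2$ with probability at most $2\Pr[u\text{ is a right hub}]$. Adding the mirror image proves Claim 1.

A failed gap $(a,b)$ of length $L$ has more than $\eta m$ ineligible candidates. So at least $\eta m/3\ge\eta L/12$ of its candidates share one of three properties:

- (I) they are flagged;
- (II) they conflict with $a$;
- (III) they conflict with $b$.

We classify the failed gaps accordingly. Their interiors are disjoint, so the gaps of type (I) have expected total length at most $24H/\eta$. If a gap of type (II) has $a=0$, then its conflicting candidates lie in $C$, and $L\le12|C|/\eta$. The following claim handles all other gaps of type (II).

CLAIM 2. *Fix $1\le u\le T$. The expected length of a failed gap of type (II) with left endpoint $u$, counted as zero if there is none, is at most $288\Pr[u\text{ is a right hub}]$.*

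First fix the trace and a number $D$. The gaps with $u$ in their interior are nested, and each is at most $2/3$ as long as its parent. One of length $L$ is cut at $u$ with conditional probability at most $1/N^+\le8/L$. Summing a geometric series,
$$\Pr[u\text{ is the cut of a gap of length at least }D\mid X]\le24/D.\tag{3}$$

Next we define distances that depend only on the trace. Put $\sigma_0=1$. For $i\ge1$:

- $\rho_i$ is the least distance of a right alarm of $u$ with base at least $\sigma_{i-1}$;
- $\sigma_i$ is the least $d>\rho_i$ with $\varphi(u,u+d)\le1/2$.

A minimum over the empty set is $\infty$. The $\rho_i$ and $\sigma_i$ are stopping times for the filtration generated by $X_0,\dots,X_{u+d}$, and the finite $\sigma_i$ increase strictly. On the event $\sigma_i=d$, the conditional probability of $\rho_{i+1}<\infty$ is exactly $\varphi(u,u+d)\le1/2$. Therefore
$$E\,|\{i\ge1:\sigma_i<\infty\}|\le2\Pr[\rho_1<\infty]=2\Pr[u\text{ is a right hub}].\tag{4}$$

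Now suppose that $(u,u+L)$ is a failed gap of type (II). Its candidates are at distances in $[L/3,2L/3]$ from $u$. These distances have at most two bases, both in $(L/6,2L/3]$. One base $\beta$ accounts for at least $\eta L/24\ge\eta\beta/16$ conflicts. So $u$ has a right alarm with base $\beta$ at a distance less than $L$.

Let $i$ be the largest index with $\sigma_{i-1}\le\beta$. Then $\rho_i<L$ and $\sigma_i>\beta>L/6$. The time $u$ was released as the cut of some gap $(a,b)$ with $b\ge u+L$. Eligibility gave $\varphi(u,b)\le1/2$, so $\sigma_i\le b-u$.

We have found an $i$ such that $L<6\sigma_i<\infty$ and $u$ is the cut of a gap of length at least $\sigma_i$. By (3), the expected length given $X$ is at most
$$\sum_{i\ge1:\ \sigma_i<\infty}6\sigma_i\cdot\frac{24}{\sigma_i}.$$
Together with (4), this proves Claim 2.

Type (III) is symmetric. The expected total length of all failed gaps is thus at most
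$$\Big(\frac{24}\eta+288\Big)H+\frac{24}{\eta}\,\mathsf{cover}(\theta)=O(\eta^{-2})\,\mathsf{cover}(\theta).\qquad\square$$

## B. COVERS FOR STATIONARY CHAINS

Extend $X_1,\dots,X_T$ to a stationary chain indexed by all integers. The sentinels are not part of this extension, and conditioning on them still gives no information.

Let $W_u$ be the supremum, over all finite intervals that begin or end at $u$, of the fraction of times spent in $S^*$. The maximal ergodic inequality [3] states that the one-sided averages of a nonnegative stationary sequence with mean $p$ ever exceed $z$ with probability at most $p/z$. Thus
$$\Pr[W_u>z]\le2p/z.\tag{5}$$

PROOF OF THEOREM 5, PART 1. Let $Z_u$ be the indicator of $W_u>\theta/(8n^2)$. Consider times $a\le t\le b$ of the extended chain, with $a<b$. Let $u\in\{a,b\}$ be the endpoint nearer to $t$, at distance $d$. We show that
$$\Pr[X_t\in S^*\mid X_a,X_b]\le\theta/2+E[Z_u\mid X_a,X_b].\tag{6}$$

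Until (6) is proved, all probabilities refer to the bridge. Let $K$ be the number of sensitive times in $[t-d,t+d]$. Put $k=\theta(d+1)/(4n^2)$ and $\alpha=\Pr[X_t\in S^*,K\le k]$. For $0\le i\le d$, consider the window $I_i=[t-i,t-i+d]$. Let $e_i$ be the pair of contexts at its two ends. For each of the $n^2$ possible pairs $c$, define
$$\mu_i(c)=\Pr[X_t\in S^*,\ K\le k,\ e_i=c],$$
$$\nu_{ij}(c)=\Pr[X_{t-i+j}\in S^*,\ K\le2k,\ e_i=c].$$

Take two independent bridges, the first with $e_i=c$ and the second with $e_j=c$. Exchange the first one's segment on $I_i$ with the second one's segment on $I_j$. This map is an involution, and it preserves the probability of the pair because the chain is time-homogeneous. It maps pairs counted by $\mu_i(c)\mu_j(c)$ to pairs counted by $\nu_{ij}(c)\nu_{ji}(c)$. Hence
$$\sqrt{\mu_i(c)\mu_j(c)}\le\tfrac12\big(\nu_{ij}(c)+\nu_{ji}(c)\big).$$

Sum over $i$, $j$ and $c$. For each $i$ we have $\sum_{j,c}\nu_{ij}(c)\le2k$, so the right side sums to at most $2k(d+1)$. By the Cauchy–Schwarz inequality, the left side sums to
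$$\sum_c\Big(\sum_i\sqrt{\mu_i(c)}\Big)^2\ge\frac1{n^2}\Big(\sum_{i,c}\sqrt{\mu_i(c)}\Big)^2\ge\frac{(d+1)^2\alpha}{n^2}.$$
So $\alpha\le2kn^2/(d+1)=\theta/2$. If $K>k$, then $W_u\ge K/(2d+1)>\theta/(8n^2)$. This proves (6).

Inequality (6) also holds when one endpoint is a sentinel and $u$ is the other endpoint. To see this, replace the sentinel by a sufficiently distant time of the extended chain and average over its context.

Consequently, the times $1\le u\le T$ with $E[Z_u\mid X_u,X_b]>\theta/2$ for some $b\ne u$ form a cover. Lemma 1 and (5) give
$$\mathsf{cover}(\theta)=O\big(n^2\theta^{-2}\ln(2/\theta)\big)\,pT.\qquad\square$$

## C. COVERS FOR REVERSIBLE CHAINS

PROOF OF THEOREM 5, PART 2. Discard the contexts of stationary probability zero. Let $P$ be the transition matrix, and put $r=\lceil\ln(2n/(p\theta))\rceil$.

**Exceptional times.** Call a time $1\le a\le T$ *exceptional* if $\pi(X_a)<p/n$, or if $P^{b-a}(X_a,X_b)<p\,\pi(X_b)$ for some $a<b\le T$. The first event has probability at most $p$.

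For the second event, fix a context $v$. Let $E_b$ be the event that $b$ is the last time up to $T$ with $P^{b-a}(v,X_b)<p\,\pi(X_b)$. This event depends only on $X_b,\dots,X_T$, so $\Pr[E_b\mid X_a=v]\le p\Pr[E_b]$. The events $E_b$ are disjoint. Hence at most $2pT$ times are exceptional in expectation. We put them all in the cover.

**A spectral formula.** Consider endpoints $a<b$, neither exceptional and not both sentinels, and a time $t$ between them. Let $u$ be the non-sentinel endpoint nearest to $t$, at distance $d$. We show that
$$\Pr[X_t\in S^*\mid X_a,X_b]\le\theta/2+32r\,E[W_u\mid X_a,X_b].\tag{7}$$
If $d<8r$, this follows from $\mathbf 1_{X_t\in S^*}\le(d+1)W_u$. So assume that $d\ge8r$.

The matrix $A(v,w)=\sqrt{\pi(v)/\pi(w)}\,P(v,w)$ is symmetric, with eigenvalues $\lambda_i\in[-1,1]$. Let $D$ be the diagonal indicator matrix of $S^*$. We assign unit vectors $\xi$ and $\zeta$ to $a$ and $b$. An ordinary endpoint gets the basis vector of its context. A sentinel gets $\sqrt\pi$. Since $A\sqrt\pi=\sqrt\pi$, we may regard a sentinel as lying at any distance at least $d$ from $t$. For integers $|x|\le d$, the extended chain satisfies
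$$\Pr[X_{t+x}\in S^*\mid X_a,X_b]=\frac{\langle\xi,A^{t+x-a}DA^{b-t-x}\zeta\rangle}{\langle\xi,A^{b-a}\zeta\rangle}.\tag{8}$$
The denominator is at least $p^2/n$, because the endpoints are not exceptional.

Expand the numerator in an orthonormal eigenbasis. At even integers $|x|\le d/4$ it equals
$$G(x)=\sum_{i,j}c_{ij}\,|\lambda_i|^{t-a+x}\,|\lambda_j|^{b-t-x},\qquad\sum_{i,j}|c_{ij}|\le n,$$
where the sum runs over the nonzero eigenvalues. For real $|x|\le d/4$, both exponents are at least $d/2$. Writing $y=\big|\ln|\lambda_i/\lambda_j|\big|$, we have $|\lambda_i\lambda_j|\le e^{-y}$. Therefore
$$|G^{(2r)}(x)|\le n\sup_{y\ge0}y^{2r}e^{-yd/2}=n\Big(\frac{4r}{ed}\Big)^{2r}.$$

**Interpolation.** Let $h=2\lfloor d/(8r)\rfloor$, so that $d/(8r)\le h\le d/(4r)$. For an offset $o\in\{0,2,\dots,h-2\}$, interpolate $G$ at the $2r$ nodes $o+jh$ with $-r\le j<r$. The nodes are even and lie in $[-d/4,d/4]$. The point $0$ lies between the two central nodes.

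Every Lagrange basis polynomial has absolute value at most one at $0$. To see this, rescale the nodes to $-r+1,\dots,r$, and by symmetry the evaluation point to $z\in[0,1/2]$. The denominator of a basis polynomial is at least $r!\,(r-1)!$ in absolute value. Its numerator is at most $(r-z)\prod_{i=1}^{r-1}(i^2-z^2)\le r!\,(r-1)!$ in absolute value.

The interpolation error at $0$ is at most
$$\frac{(r!)^2h^{2r}}{(2r)!}\max_{|x|\le d/4}|G^{(2r)}(x)|\le ne^{-2r}.$$
The function $G$ is nonnegative at the nodes. Averaging over the $h/2$ offsets gives
$$G(0)\le\frac{16r}d\sum_{|x|\le d/4,\ x\text{ even}}G(x)+ne^{-2r}.$$

Divide by the denominator in (8). The last term becomes at most $n^2e^{-2r}/p^2\le\theta/2$. The sum becomes at most the conditional expectation of the number of sensitive times within $d/4$ of $t$. That number is at most $2dW_u$. This proves (7).

**The cover.** Add to the exceptional times all $u$ with $E[W_u\mid X_u,X_b]>\theta/(64r)$ for some $b\ne u$. By (7), the result is a cover. Set $\lambda=\theta/(192r)$. By (5),
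$$E[W_u\ln_+(W_u/\lambda)]\le\int_\lambda^1\Big(1+\ln\frac z\lambda\Big)\frac{2p}z\,dz=O\big(p\ln^2(1/\lambda)\big).$$
Lemma 1 now gives $\mathsf{cover}(\theta)=O(\lambda^{-1}\ln^2(1/\lambda))\,pT$. For fixed $\theta$, this is $O(\ell\ln^2\ell)\,pT$. □
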